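\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\dist}{\operatorname{dist}}
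\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}

\title[Generic Square-Root Escape]
{The Generic Square-Root Law at the Attainment Boundary of Conic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study objectives of a conic linear program that lie on the boundary between bounded and unbounded problems. Under an inward tilt of size $\mu$, minimizers can escape like $\mu^{-\theta}$ for any $\theta\in(0,1)$. We determine what happens at a typical point of this boundary. For an arbitrary pointed closed convex cone, almost every constraint matrix, and almost every boundary objective in the sense of surface measure, the value is finite, the tilt changes it by $(2M+o(1))\sqrt\mu$, and the minimizers multiplied by $\sqrt\mu$ converge. If the cone is semialgebraic, then $M>0$ exactly when the infimum is unattained; for general cones $M$ may vanish without attainment. For semidefinite and other hyperbolic programs over pointed cones, the constraints need not be generic: on every feasible set, the law holds with $M>0$ for all objectives with finite unattained infimum outside a set of codimension two. Both results have versions for critical faces of higher dimension. We also prove a nonasymptotic counterpart. Let the right-hand side $b$ be nonzero, and add independent Gaussian noise of variance $\sigma^2$ to the entries of the matrix and the objective. Then the probability of an optimal solution with value $v$ and norm at least $R\sqrt{\norm b^2+v^2}$ is at most $1-\exp(-1/(2\sigma^2R^2))$. This bound is optimal, and it is independent of the cone, the dimensions, and the unperturbed data.
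\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

For a fixed pointed closed convex cone $K\subset\R^n$, almost every conic linear program
\begin{equation}\label{prob:P}
  v(c):=\inf\{\ip cx:Ax=b,\ x\in K\},
  \qquad A\in\R^{m\times n},
\end{equation}
is infeasible, unbounded, or uniquely solvable. Genericity theorems of this kind \cite{AHO1997,PT2001,BDL2011,DJS2017} describe a single typical instance, but a family of instances cannot always avoid the null set that they discard. When the feasible set is unbounded, every path from an objective that is bounded below to one that is not must meet the boundary of the dual of the recession cone. This hypersurface is the \emph{attainment boundary}. It contains all objectives with a finite unattained infimum, and the minimizers of nearby problems can be arbitrarily large.

Nguyen \cite{N2026} recently studied how these minimizers escape. For epigraphs of finite convex functions, he assumed that the optimality gap has a uniform expansion at infinity with a positive defect $\kappa(u)r^{-\nu}$ in the direction $u$. He showed that an inward tilt of size $\mu$ then produces minimizers of size $\mu^{-1/(\nu+1)}$, and he identified the directions that they select in the critical face of the recession cone. His radial models realize every $\nu>0$. His main explicit example, the solid hyperboloid
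\begin{equation}\label{eq:hyperboloid}
  \bigl\{(t,z):t\geq\sqrt{\delta^2+z^\trans Hz}\bigr\},
  \qquad \delta>0,\quad H\succ0,
\end{equation}
has $\nu=1$ and hence square-root rates. In that theory both the expansion and its exponent are hypotheses. We ask whether a conic program has such an expansion at a typical point of its attainment boundary, and with which exponent.

Our first result, Theorem~\ref{thm:every-cone}, answers both questions with no regularity assumption on $K$. For almost every $A$, for almost every boundary objective $c$ with respect to surface measure, and for every $b$, the value is finite and the gap has an expansion with $\nu=1$ in the sense of epi-convergence. If $u$ is the unit recession direction of zero cost and $\ip hu>0$, the minimizers $x_\mu$ of $c+\mu h$ therefore satisfy
\begin{equation}\label{eq:intro-law}
  \frac{v(c+\mu h)-v(c)}{\sqrt\mu}\longrightarrow2\sqrt{\kappa\ip hu},
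  \qquad
  \sqrt\mu\,x_\mu\longrightarrow\sqrt{\frac{\kappa}{\ip hu}}\;u,
\end{equation}
where $\kappa\geq0$ is a quadratic form in $b$. When $\kappa>0$, the rescaled problem converges to a hyperboloid \eqref{eq:hyperboloid}. If $K$ is semialgebraic, or definable in an o-minimal structure, then $\kappa>0$ exactly when the infimum is unattained. This covers semidefinite, copositive, power, and exponential cones and their products, so for these cones Nguyen's example is the local model of generic nonattainment. For general cones, $\kappa$ can vanish without attainment. The theorem also treats critical faces of any dimension. It allows a prescribed sparsity pattern in $A$, provided that each constraint contains a variable that does not vanish on the critical face.

For a general cone, some genericity of $A$ is necessary. Our second result, Theorem~\ref{thm:hyperbolic}, shows that none is needed for semidefinite programs, or more generally for hyperbolicity cones. On every feasible set, with no constraint qualification, \eqref{eq:intro-law} holds with $\kappa>0$ for all objectives with finite unattained value outside a semialgebraic set of codimension at least two. For critical faces of dimension $k$, the facewise law holds outside codimension $k+1$. Other exponents do occur in semidefinite programming, in error bounds \cite{S2000} and in the growth of feasible solutions \cite{PT2021}. As escape exponents at a finite unattained infimum, they are confined to a lower-dimensional part of the boundary, however degenerate the constraints are.

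The third result is nonasymptotic. Renegar's theory \cite{R1994} bounds the norm of an optimal solution $x^*$, relative to the size of $(b,v)$, by the reciprocal of the distance to dual infeasibility. The tail estimates for condition numbers in \cite{DST2011}, for smoothed linear programs, and in \cite{AB2015b}, for general cones with centered data, depend on the dimension and decay no faster than $1/R$. The law \eqref{eq:intro-law} suggests that solution norms should have a tail of order $1/R^2$. Theorem~\ref{thm:smoothed} proves this with the best constant. If $b\neq0$ and the entries of $(A,c)$ are independent Gaussians with arbitrary means and variance $\sigma^2$, then
\[
  \Prob\Bigl(x^*\text{ exists and }\norm{x^*}\geq R\sqrt{\norm b^2+v^2}\Bigr)
  \leq1-\exp\Bigl(-\frac1{2\sigma^2R^2}\Bigr).
\]
For centered data we obtain the exact joint law of $\norm{x^*}$ and $v$ given solvability, and it is the same for all cones. In that centered model, Amelunxen and B\"urgisser \cite{AB2015a} computed the probability of solvability and the law of the direction of $x^*$, both of which depend on $K$, and showed that the sign of $v$ is symmetric.

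Several earlier works are close to the first two results. Wang, Louren\c co, and Pong \cite{WLP2025} asked why the exponent one half is so common in conic error bounds. They proved that it holds almost everywhere for a class of three-dimensional perspective cones. Our results concern escape to infinity, hold in every dimension, and give limits as well as upper bounds. Square-root expansions of value functions in the absence of multipliers are classical under second-order conditions imposed on the given instance \cite[Chapter~4]{BS2000}; here no such condition is assumed. We use two known ideas: generalized second derivatives exist almost everywhere on the graph of a subdifferential \cite{R1985}, and the Lipschitz parametrization of that graph yields generic statements \cite{DL2011}. The difficulty is to apply them at the nongeneric right-hand side $b=0$, on a null set of objectives, and along an entire critical face. The hyperbolic case uses a different argument, which produces an asymptotic flat of the feasible set and then reduces to a three-dimensional section.

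Section~\ref{sec:preliminaries} fixes notation and states the standard tools. Section~\ref{sec:facewise} defines the expansion and derives the laws for tilting, truncation, and regularization from it. Sections~\ref{sec:every-cone} and~\ref{sec:hyperbolic} establish the expansion for arbitrary cones and for hyperbolicity cones. Section~\ref{sec:quantitative} contains the Gaussian estimates, and Section~\ref{sec:robust} applies the results to robust constraints with nonellipsoidal uncertainty.

\section{Convex-analytic preliminaries}\label{sec:preliminaries}

All norms are Euclidean, $\cH^j$ is $j$-dimensional Hausdorff measure, and $\iota_S$ is the function equal to $0$ on $S$ and $+\infty$ elsewhere. The cone $K\subset\R^n$ is always closed, convex, and pointed, and $K^*$ is the cone of vectors that pair nonnegatively with it. We write
\[
  C=C(A,b):=\{x\in K:Ax=b\},
  \qquad K_A:=K\cap\ker A.
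\]
If $C$ is nonempty, its recession cone is $K_A$. Objectives in $\interior K_A^*$ then attain their minimum, and objectives outside $K_A^*$ are unbounded below. For $c\in K_A^*$, define the \emph{critical face} $F(c):=K_A\cap c^\perp$. The attainment boundary $\partial K_A^*$ is the union of the strata
\[
  \Sigma_k:=\{c\in K_A^*:\dim F(c)=k\},\qquad k\geq1.
\]
Since $\Sigma_n\subset\{0\}$, we consider only $k<n$. The next lemma is a form of the Anderson--Klee theorem \cite{AK1952}. It shows that $\Sigma_k$ has $\sigma$-finite $\cH^{n-k}$ measure. In particular, $\cH^{n-1}$-almost every boundary objective belongs to $\Sigma_1$.

\begin{lemma}\label{lem:graphs}
The stratum $\Sigma_k$ is a countable union of sets $S$, for each of which some orthogonal projection $T$ of rank $n-k$ satisfies $\norm{c-c'}\leq2\norm{T(c-c')}$ for all $c,c'\in S$.
\end{lemma}

\begin{proof}
For a linearly independent tuple $q=(q_1,\dots,q_k)$ with span $L$, put
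\[
  \delta(q):=\tfrac12\min_{x\in L,\ \norm x=1}\ \max_i|\ip{q_i}x|>0.
\]
Let $S_q$ consist of those $c\in\Sigma_k$ for which $F(c)$ contains vectors $u_1,\dots,u_k$ with $\norm{u_i-q_i}<\delta(q)$. Since $\delta$ is continuous, the sets $S_q$ with rational $q$ cover $\Sigma_k$. If $c,c'\in S_q$ have the associated vectors $u_i,u_i'$, then $\ip{c'-c}{u_i}\geq0\geq\ip{c'-c}{u_i'}$. Hence $|\ip{c'-c}{q_i}|\leq\delta(q)\norm{c'-c}$ for all $i$, and the component of $c'-c$ in $L$ has norm at most $\norm{c'-c}/2$. Let $T$ be the projection onto $L^\perp$.
\end{proof}

The metric projection $\Pi_K$ is Lipschitz, so it is differentiable almost everywhere. It is the gradient of $\frac12\norm{\Pi_K(\cdot)}^2$, and $\Id-\Pi_K$ is the gradient of $\frac12\dist(\cdot,K)^2$. Both functions are convex. Thus the derivative $P$ of $\Pi_K$, wherever it exists, is symmetric and satisfies $0\preceq P\preceq\Id$. Moreau's decomposition states that
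\begin{equation}\label{eq:moreau}
  \Pi_K(u-s)=u
  \quad\Longleftrightarrow\quad
  u\in K,\quad s\in K^*,\quad\ip su=0.
\end{equation}

Functions $f_j$ \emph{epi-converge} to $f$ if, at each $x$, we have $\liminf f_j(x_j)\geq f(x)$ for every sequence $x_j\to x$, and $f_j(x_j)\to f(x)$ for some such sequence. For a family indexed by $r\to\infty$, this is required along every sequence of indices. We use the following facts about proper lower semicontinuous convex functions $f_j$.
\begin{enumerate}[label=\textup{(E\arabic*)}]
\item Some subsequence epi-converges. The limit is convex and lower semicontinuous, but possibly improper \cite[Theorems~7.6 and 7.17]{RW1998}.
\item Let $f$ be proper, lower semicontinuous, and convex. Then $f_j$ epi-converges to $f$ if and only if the Moreau envelopes $\eta\mapsto\min_w\{f_j(w)+\frac12\norm{w-\eta}^2\}$ converge pointwise to that of $f$ \cite[Theorem~7.37]{RW1998}.
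\item Let $f_j$ epi-converge to a proper $f$. If $\phi$ is proper, lower semicontinuous, and convex, and $0\in\interior(\dom f-\dom\phi)$, then $f_j+\phi$ epi-converges to $f+\phi$ \cite{MB1981}, \cite[7.47]{RW1998}.
\item Let $f_j$ epi-converge to a proper $f$ with bounded sublevel sets. Then $\inf f_j\to\min f$. For large $j$ the minimizer sets are nonempty and uniformly bounded, and every cluster point of minimizers minimizes $f$ \cite[7.32 and 7.33]{RW1998}.
\end{enumerate}

For the area and coarea formulas we refer to \cite[Section~3.2]{F1969}. For cell decomposition and the other basic properties of semialgebraic and definable sets, see \cite{DM1996}. Here \emph{definable} means definable in an o-minimal expansion of the real field.

\section{Facewise selection and scaling laws for reciprocal defects}\label{sec:facewise}

Let $C$ be nonempty, and let $c\in\partial K_A^*$ have finite value $v=v(c)$. Write $F=F(c)$, and define the gap function and its rescalings by
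\[
  g(x):=\ip cx-v+\iota_C(x),
  \qquad G_r(\xi):=r\,g(r\xi).
\]
These functions are nonnegative, proper, lower semicontinuous, and convex.

\begin{definition}\label{def:defect}
The objective $c$ has a \emph{reciprocal defect} $\kappa$ on $C$ if $G_r$ epi-converges, as $r\to\infty$, to a function $\kappa\not\equiv+\infty$.
\end{definition}

This is an epigraphical version of the expansion $g(ru)\approx\kappa(u)r^{-\nu}$ of \cite{N2026}, with $\nu=1$. It is unaffected by translations of $C$, and it allows $\kappa$ to be infinite on the relative boundary of $F$.

\begin{lemma}\label{lem:defect}
Every epi-limit of a sequence $G_{r_j}$ with $r_j\to\infty$ equals $+\infty$ outside $F$. A reciprocal defect satisfies $\kappa(tu)=\kappa(u)/t$ for $t>0$ and is finite on $\ri F$. Either it vanishes on all of $F$, or it has no zero. If the infimum is attained, then $c$ has the reciprocal defect $\iota_F$.
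\end{lemma}

\begin{proof}
Suppose $\xi_j\to\xi$ and $G_{r_j}(\xi_j)$ is bounded. Then $\xi_j\in K$, $A\xi_j=b/r_j$, and $\ip c{\xi_j}\to0$, so $\xi\in F$. Homogeneity follows from $G_r(t\xi)=G_{rt}(\xi)/t$.

Adding an element of $F$ to the argument does not increase $g$, and hence does not increase $\kappa$. If $u\in\ri F$ and $u_0\in F$, then $u-tu_0\in F$ for some $t>0$, so $\kappa(u)\leq\kappa(u_0)/t$. This proves finiteness on $\ri F$. It also shows that a single zero forces $\kappa=0$ on $\ri F$, and then on $F$ by lower semicontinuity. Finally, if $\bar x$ is optimal, then $G_r(u+\bar x/r)=0$ for all $u\in F$.
\end{proof}

We call $\kappa$ \emph{positive} if it has no zero. In that case $\kappa(0)=+\infty$ and the infimum is unattained. Let $\cU$ be the set of unit vectors in $F$, and put $\kappa_*:=\min_{\cU}\kappa$. The formulas in the next theorem are those obtained in \cite{N2026} for $\nu=1$ under a uniform or radial expansion. We check that Definition~\ref{def:defect} suffices for them.

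\begin{theorem}\label{thm:laws}
Suppose that $c$ has a reciprocal defect $\kappa$ on $C$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\ip hu>0$ for all $u\in\cU$. Let $M_*$ be the minimum of $\sqrt{\kappa(u)\ip hu}$ on $\cU$, and let $\cU_*$ be the set where it is attained. For small $\mu>0$ the objective $c+\mu h$ has minimizers $x_\mu$ on $C$, and
\[
  v(c+\mu h)-v=(2M_*+o(1))\sqrt\mu,
  \qquad
  \dist\Bigl(\sqrt\mu\,x_\mu,\Bigl\{\sqrt{\tfrac{\kappa(u)}{\ip hu}}\,u:u\in\cU_*\Bigr\}\Bigr)\longrightarrow0.
\]
\item The truncated value $v_R:=\min\{\ip cx:x\in C,\ \norm x\leq R\}$ satisfies $R(v_R-v)\to\kappa_*$ as $R\to\infty$.
\item For $q>1$, the minimizer $x_\lambda$ of $\ip cx+\frac\lambda q\norm x^q$ on $C$ satisfies $\lambda\norm{x_\lambda}^{q+1}\to\kappa_*$ as $\lambda\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), put $r=\mu^{-1/2}$ and $x=r\xi$. Then
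\[
  g(x)+\mu\ip hx=\sqrt\mu\,\bigl(G_r(\xi)+\ip h\xi\bigr).
\]
By (E3), the expression in parentheses epi-converges to $\kappa+\ip h\cdot$. This function has bounded sublevel sets because $h$ is positive on $\cU$, so (E4) applies. Along the ray through $u\in\cU$ the limit equals $\kappa(u)/t+t\ip hu$. For positive $\kappa$, minimizing over $t$ and then over $u$ gives the stated value and minimizers. For $\kappa=\iota_F$ the only minimizer is $0$, and the formulas remain valid.

For (ii), note that $R(v_R-v)$ is the minimum of $G_R$ on the unit ball. The domain of $\kappa$ meets the interior of that ball, so (E3) and (E4) apply. By homogeneity, the limiting minimum is $\kappa_*$.

For (iii), take $r=\lambda^{-1/(q+1)}$ and argue as in (i). The limit is $\kappa+\norm\cdot^q/q$, and all its minimizers have norm $\kappa_*^{1/(q+1)}$.
\end{proof}

\section{Generic attainment boundary for an arbitrary cone}\label{sec:every-cone}

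Fix nonzero linear subspaces $V_1,\dots,V_m\subset\R^n$, and let $\cV$ be the space of matrices whose $i$th row lies in $V_i$. The choice $V_i=\R^n$ gives all matrices, and coordinate subspaces prescribe a sparsity pattern. Call $u\in\R^n$ \emph{visible} if $u\notin V_i^\perp$ for every $i$. When all $V_i$ equal $\R^n$, every nonzero vector is visible.

Fix also a set $Z\subset\R^n$ of full measure on which $\Pi_K$ is differentiable. If $K$ is definable, then so is $\Pi_K$. In that case we take $Z$ to be the set of points near which $\Id-\Pi_K$ is $C^1$ and has constant rank. It has full measure by cell decomposition.

We first show that, for generic $A$, projection onto the recession cone is almost always described by a nondegenerate system at a point of $Z$.

\begin{proposition}\label{prop:regular}
Almost every $A\in\cV$ has the following property. For almost every $\zeta\in\R^n$ such that $u:=\Pi_{K_A}(\zeta)$ is visible, there is $y\in\R^m$ for which $z:=\zeta+A^\trans y$ satisfies
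\begin{equation}\label{eq:regular}
  z\in Z,\qquad\Pi_K(z)=u,\qquad APA^\trans\succ0,
  \quad\text{where }P:=D\Pi_K(z).
\end{equation}
\end{proposition}

\begin{proof}
Let $a_1,\dots,a_m$ be the rows of $A$, and put $K_0:=K$ and $K_i:=K_{i-1}\cap a_i^\perp$. The boundary of a convex set is null. Hence, by Fubini's theorem, for almost every $A$ and all $i$, neither $a_i$ nor $-a_i$ lies on the boundary, taken in $V_i$, of $K_{i-1}^*\cap V_i$. If one of them lies in the interior of this set, then $K_i\subset V_i^\perp$ and $K_A$ has no visible vector. Otherwise $a_i$ takes both signs on $K_{i-1}$, so that $\ri K_i\subset\ri K_{i-1}$.

We may therefore assume that $\ker A$ meets $\ri K$. The normal cones then satisfy $N_{K_A}(u)=N_K(u)+\ran A^\trans$ \cite[Corollary~23.8.1]{R1970}. Thus every $\zeta$ has a multiplier $y$ with $\Pi_K(\zeta+A^\trans y)=\Pi_{K_A}(\zeta)$.

We now parametrize the pairs $(A,\zeta)$. Fix an orthonormal basis of each $V_i$, and select one vector $e_i$ from each basis. Consider triples $(z,y,A')$ in which the $i$th row $a_i'$ of $A'$ lies in $V_i\cap e_i^\perp$, and $u=\Pi_K(z)$ satisfies $\ip{e_i}u\neq0$ for all $i$. Define
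\[
  a_i:=a_i'-\frac{\ip{a_i'}u}{\ip{e_i}u}\,e_i,
  \qquad
  \Phi(z,y,A'):=(A,\ z-A^\trans y),
\]
so that $Au=0$. The map $\Phi$ is locally Lipschitz, and its domain is open in a space of the same dimension $n+\dim\cV$ as its target. Every pair $(A,\zeta)$ with a visible projection and a multiplier $y$ equals $\Phi(\zeta+A^\trans y,y,A')$ for some $A'$ and one of the finitely many selections.

The triples with $z\notin Z$ form a null set, so their image is null. At the other triples $\Phi$ is differentiable. If $APA^\trans$ is singular, then $PA^\trans\eta=0$ for some $\eta\neq0$, because $P\succeq0$. The variation $(A^\trans\eta,\eta,0)$ of $(z,y,A')$ leaves $u$, $A$, and $z-A^\trans y$ unchanged to first order. Such a triple is a critical point of $\Phi$, and the critical points have null image by the area formula. Fubini's theorem finishes the proof.
\end{proof}

The main theorem transfers this information from the recession cone to all the feasible sets $C(A,b)$ at once.

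\begin{theorem}\label{thm:every-cone}
Let $K\subset\R^n$ be any pointed closed convex cone. For almost every $A\in\cV$, every $1\leq k<n$, and $\cH^{n-k}$-almost every $c\in\Sigma_k$ whose critical face contains a visible vector, the following statements hold for all $b\in\R^m$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The set $C(A,b)$ is nonempty. There is exactly one $y$ with $s:=c-A^\trans y\in K^*$, and $v(c)=\ip by$.
\item The objective $c$ has a reciprocal defect $\kappa_b$ on $C(A,b)$, so Theorem~\ref{thm:laws} applies. For each $u\in\ri F(c)$, the map $b\mapsto\kappa_b(u)$ is a positive semidefinite quadratic form.
\item If $K$ is definable, then $\kappa_b$ is positive if and only if the infimum is unattained. The vectors $b$ for which it is attained form a linear subspace of dimension $\dim(K\cap s^\perp)-k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $A$ as in Proposition~\ref{prop:regular}. The argument has six steps.

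\emph{Step 1: good points of the critical face.}
Put $\pi(\zeta):=\Pi_{K_A}(\zeta)-\zeta$. By \eqref{eq:moreau} for $K_A$, we have $\pi(u-c)=c$ whenever $c\in K_A^*$ and $u\in F(c)$. Let $B$ be the union of the exceptional null set in Proposition~\ref{prop:regular}, the set where $\pi$ is not differentiable, and the set where $D\pi$ has rank less than $n-k$.

Take $S$ and $T$ from Lemma~\ref{lem:graphs}. The $(n-k)$-dimensional Jacobian of $T\circ\pi$ vanishes almost everywhere on $B$. The coarea formula gives
\[
  \cH^k\bigl(B\cap(T\circ\pi)^{-1}(\tau)\bigr)=0
  \qquad\text{for almost every }\tau\in\ran T.
\]
The restriction of $T$ to $S$ has a Lipschitz inverse, and $F(c)-c$ lies in the fiber over $Tc$. Hence $\cH^k(B\cap(F(c)-c))=0$ for $\cH^{n-k}$-almost every $c\in\Sigma_k$.

Fix such a $c$ whose face $F=F(c)$ contains a visible vector, and put $E:=\spn F$. Call $u\in\ri F$ \emph{good} if it is visible and $u-c\notin B$. The invisible vectors of $E$ lie in finitely many proper subspaces, so good points are dense in $\ri F$.

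In Steps 2--4, fix a good point $u$. Put $\zeta:=u-c$, take $y,z,P$ from \eqref{eq:regular}, and let $s:=c-A^\trans y$. Then $z=u-s$, so $s\in K^*$ and $\ip su=0$. Moreover, $F\subset K\cap s^\perp$.

\emph{Step 2: the flat directions.}
Let $N:=\ker(\Id-P)$. We claim that
\begin{equation}\label{eq:flat}
  K\cap s^\perp\subset N,\qquad N\cap\ker A=E.
\end{equation}
For $x\in K\cap s^\perp$ and $t\geq0$, \eqref{eq:moreau} gives $\Pi_K(z+tx)=u+tx$. Hence $Px=x$. This proves the first inclusion and shows that $E\subset N\cap\ker A$.

Conversely, let $w\in N\cap\ker A$ and $\delta>0$. As $t\downarrow0$, the gradient of the function $\eta\mapsto\frac12\norm{\Pi_K(z+tw+A^\trans\eta)}^2$ is
\[
  A\,\Pi_K(z+tw+A^\trans\eta)=APA^\trans\eta+o(t),
\]
uniformly for $\norm\eta\leq\delta t$. Since $APA^\trans\succ0$, for small $t$ this gradient points strictly outward on the sphere $\norm\eta=\delta t$. A minimizer $\eta_t$ over the ball is therefore interior, and $x_t:=\Pi_K(z+tw+A^\trans\eta_t)$ satisfies $Ax_t=0$. Since
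\[
  \zeta+tw-x_t\in N_K(x_t)+\ran A^\trans\subset N_{K_A}(x_t),
\]
we have $x_t=\Pi_{K_A}(\zeta+tw)$. It follows that
\[
  \pi(\zeta+tw)-\pi(\zeta)=x_t-u-tw=PA^\trans\eta_t+o(t).
\]
Thus $\norm{D\pi(\zeta)w}\leq\delta\norm A$ for every $\delta>0$, and so $N\cap\ker A\subset\ker D\pi(\zeta)$. This kernel has dimension at most $k=\dim E$ because $\zeta\notin B$. This proves \eqref{eq:flat}.

\emph{Step 3: the quadratic model of the cone.}
Let $p_i\in[0,1]$ be the eigenvalues of $P$, and use coordinates in an orthonormal eigenbasis. Define
\[
  \Delta_r(w):=r\ip sw+\iota_K(ru+w),
  \qquad
  Q(w):=\frac12\sum_{p_i>0}\Bigl(\frac1{p_i}-1\Bigr)w_i^2+\iota_{\ran P}(w).
\]
The zero set of $Q$ is $N$. Let $\psi:=\frac12\dist(\cdot,K)^2$, so that $\psi(z)=\frac12\norm s^2$ and $\nabla\psi(z)=-s$. Substituting $x=u+w/r$ and completing the square gives
\[
  \min_w\Bigl\{\Delta_r(w)+\frac12\norm{w-\eta}^2\Bigr\}
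  =r^2\Bigl(\psi\bigl(z+\tfrac\eta r\bigr)-\psi(z)-\ip{\nabla\psi(z)}{\tfrac\eta r}\Bigr).
\]
Since $\nabla\psi$ has derivative $\Id-P$ at $z$, the right-hand side tends to $\frac12\sum_i(1-p_i)\eta_i^2$. This is the Moreau envelope of $Q$, as one sees by minimizing in each coordinate at $w_i=p_i\eta_i$. By (E2), $\Delta_r$ epi-converges to $Q$.

\emph{Step 4: imposing the linear constraints.}
Fix $b$, and let $W:=\{w\in E^\perp:Aw=b\}$. We have $A(\ran P)=\R^m$ and $E\subset\ran P\cap\ker A$. Given $x\in\R^n$, we can therefore choose $x'\in\ran P$ with $Ax'=Ax+b$, and then adjust $x'$ by an element of $E$ so that $x'-x\in W$. Hence $\dom Q-W=\R^n$. By (E3),
\begin{equation}\label{eq:constrained-limit}
  \Delta_r+\iota_W\ \text{ epi-converges to }\ Q+\iota_W.
\end{equation}
By \eqref{eq:flat}, $Q$ is positive definite on $L_0:=\ran P\cap\ker A\cap E^\perp$. The limit in \eqref{eq:constrained-limit} thus has bounded sublevel sets, and (E4) yields
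\begin{equation}\label{eq:min-limit}
  \inf_W\Delta_r\longrightarrow\min_WQ=:q_u(b)<\infty.
\end{equation}
The minimizer $w_b$ of $Q$ on $W$ is unique and depends linearly on $b$. Hence $q_u$ is a positive semidefinite quadratic form.

If $w\in W$ and $\Delta_r(w)<\infty$, then $x=ru+w$ belongs to $C(A,b)$ and $\ip sx=\Delta_r(w)/r$. By \eqref{eq:min-limit}, $C(A,b)$ is nonempty and the nonnegative function $\ip s\cdot$ has infimum zero on it. Since $\ip cx=\ip by+\ip sx$ for feasible $x$, we obtain $v(c)=\ip by$. If also $c-A^\trans y'\in K^*$, weak duality gives $\ip b{y'}\leq\ip by$ for every $b$, so $y'=y$. This proves (i). It also shows that $y$ and $s$ do not depend on the good point, and that
\begin{equation}\label{eq:gap-Delta}
  r\,g(ru+w)=\Delta_r(w)+\iota_W(w)\qquad(w\in E^\perp).
\end{equation}

\emph{Step 5: passage to the whole face.}
For $e\in E$, let $\Gamma_r(e):=\inf\{G_r(\xi):\xi\in e+E^\perp\}$. These are convex functions with values in $[0,\infty]$. By \eqref{eq:min-limit} and \eqref{eq:gap-Delta}, $\Gamma_r(u)\to q_u(b)$ at every good point $u$.

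Each good $u$ is interior, relative to $E$, to a simplex with good vertices. For large $r$ the functions $\Gamma_r$ are uniformly bounded on this simplex, and hence uniformly Lipschitz near $u$. If $\xi_r\to u$, it follows that
\[
  \liminf G_r(\xi_r)\geq\lim\Gamma_r(\Pi_E\xi_r)=q_u(b).
\]
On the other hand, the minimizers $w_r$ of $\Delta_r$ on $W$ are bounded by (E4), and $G_r(u+w_r/r)\to q_u(b)$.

Let $G$ be the epi-limit of any epi-convergent sequence $G_{r_j}$ with $r_j\to\infty$. We have shown that $G(u)=q_u(b)$ at all good points, and Lemma~\ref{lem:defect} gives $\dom G\subset F$. By convexity, $G$ is finite and continuous on $\ri F$, so the good points determine it there. Its values on the relative boundary are limits along segments from $\ri F$ \cite[Theorem~7.5]{R1970}. Thus $G$ does not depend on the sequence. By (E1), the whole family epi-converges to $\kappa_b:=G$. For $u\in\ri F$, the map $b\mapsto\kappa_b(u)$ is a pointwise limit of positive semidefinite quadratic forms. This proves (ii).

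\emph{Step 6: attainment for definable cones.}
Fix a good point $u$ again. By \eqref{eq:moreau}, the level set of $\Id-\Pi_K$ through $z$ is $(K\cap s^\perp)-s$. By the choice of $Z$ and the constant rank theorem, it is a $C^1$ manifold of dimension $\dim N$ near $z$. Since $K\cap s^\perp\subset N$, the face $K\cap s^\perp$ contains a neighborhood of $u$ in $N$.

Now $\kappa_b(u)=q_u(b)$ vanishes exactly when $b\in AN$. In that case, choose $w\in N$ with $Aw=b$. For large $r$ the point $ru+w$ lies in $K\cap s^\perp$ and is optimal. If $b\notin AN$, Lemma~\ref{lem:defect} shows that $\kappa_b$ is positive and that the infimum is unattained. Finally, $\dim AN=\dim N-k$ by \eqref{eq:flat}.
\end{proof}

On the top stratum, the proof identifies the limiting problem as well as its rates.

\begin{corollary}\label{cor:hyperboloid}
In Theorem~\ref{thm:every-cone}, let $k=1$. There are a generator $u$ of $F(c)$, a vector $w_b$, a subspace $L_0\subset u^\perp$, and a positive definite quadratic form $Q$ on $L_0$ such that the functions
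\[
  (t,w)\longmapsto r\,g(rtu+w_b+w),\qquad t>0,\quad w\in u^\perp,
\]
epi-converge to $(\kappa_b(u)+Q(w))/t+\iota_{L_0}(w)$. The closure of the limiting epigraph is
\[
  \Bigl\{(t,w,\tau):w\in L_0,\ \
  \frac{t+\tau}2\geq\sqrt{\kappa_b(u)+Q(w)+\Bigl(\frac{t-\tau}2\Bigr)^2}\Bigr\}.
\]
When $\kappa_b$ is positive, this is the hyperboloid \eqref{eq:hyperboloid} with $\delta^2=\kappa_b(u)$.
\end{corollary}

\begin{proof}
Take a good point $u$ and the objects of Step 4. By \eqref{eq:gap-Delta}, the function in question equals $t^{-1}(\Delta_{rt}+\iota_W)(w_b+w)$. Apply \eqref{eq:constrained-limit}, and use the identity $Q(w_b+w)=Q(w_b)+Q(w)$ for $w\in L_0$. The last formula is a rewriting of $t\tau\geq\kappa_b(u)+Q(w)$ with $t,\tau\geq0$.
\end{proof}

\begin{remark}
Part (iii) can force nonattainment. Faces of the real positive semidefinite cone have dimension $j(j+1)/2$. Suppose that $m+1$ is not of this form. Then, for almost every $A$ and almost every boundary objective, the infimum is unattained and the escape rate is exactly $\mu^{-1/2}$ for all $b$ outside a proper subspace.
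\end{remark}

\begin{remark}
Sparsity matters when $k\geq2$. If every $V_i$ equals $\R^n$, one can also discard in Proposition~\ref{prop:regular} the null set of triples for which $A$ has rank less than $\min\{m,\dim N-1\}$ on $N$. Then $k\geq2$ forces $AN=\R^m$, and the defect vanishes. For block-diagonal patterns it need not vanish. For example, two three-dimensional Lorentz cones with one constraint each can give a product of two planar hyperbolic regions. There $\kappa(t_1u_1+t_2u_2)=\kappa_1/t_1+\kappa_2/t_2$ is positive for a four-dimensional set of objectives in $\Sigma_2\subset\R^6$.
\end{remark}

The next two examples show that the hypotheses of the theorem are needed.

\begin{example}[An exceptional matrix]\label{ex:power}
Let $K=\{x:x_1,x_2\geq0,\ x_1^\alpha x_2^{1-\alpha}\geq|x_3|\}$ with rational $\alpha\in(1/2,1)$, and impose $x_3=1$. Every objective $(c_1,0,c_3)$ with $c_1>0$ has critical face $\R_+e_2$ and satisfies $v_R-v\sim c_1R^{-(1-\alpha)/\alpha}$. By Theorem~\ref{thm:laws}(ii), none has a reciprocal defect. With $V_1=\R^3$, this shows that some matrices must be excluded. With $V_1=\R e_3$, it shows that visibility cannot be omitted.
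\end{example}

\begin{example}[A cone that is not definable]\label{ex:singular}
There are strictly convex planar bodies with $C^1$ boundary whose curvature vanishes almost everywhere \cite{Z1980}. Let $K\subset\R^3$ be the cone over such a body, and impose $\ip ax=1$. For almost every $a$ such that $a^\perp$ meets $\interior K$, both extreme rays of $K_A$ pass through points of zero curvature.

Let $c\in\Sigma_1$, and let $u$ generate $F(c)$. Write $c=ya+s$, where $s\in K^*$ is normal to $K$ at $u$. Choose $w\in s^\perp$ with $\ip aw=1$. Zero curvature gives $\dist(ru+w,K)=o(1/r)$. Adding a multiple of size $o(1/r)$ of a vector in $a^\perp\cap\interior K$ produces feasible points with $\ip sx=o(1/r)$. Hence $v=y$ and the reciprocal defect vanishes. The infimum is nevertheless unattained, since $K\cap s^\perp=\R_+u$ contains no feasible point.
\end{example}

\section{Semidefinite and hyperbolic programs}\label{sec:hyperbolic}

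A homogeneous polynomial $\mathfrak p$ is \emph{hyperbolic} with respect to $e$ if $\mathfrak p(e)>0$ and $\theta\mapsto\mathfrak p(x-\theta e)$ has only real roots for every $x$. Its hyperbolicity cone consists of the $x$ for which these roots are nonnegative. Products of positive semidefinite and second-order cones are examples. We use three known facts.
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item The polynomial is hyperbolic with respect to every interior point of its cone, and the resulting cone is the same \cite{G1959}.
\item Every face of a hyperbolicity cone is a hyperbolicity cone in its linear span \cite{LRS2024}.
\item For any vectors $x,u$ there are real symmetric matrices $X,U$ such that $\mathfrak p(\alpha x+\beta u+\theta e)=\mathfrak p(e)\det(\alpha X+\beta U+\theta\Id)$ for all $\alpha,\beta,\theta$ \cite{HV2007,LPR2005}.
\end{enumerate}

We also need to differentiate a decay rate along a stratum. The following estimate is of the type that underlies Verdier and Thom stratifications; compare \cite{L1998}.

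\begin{lemma}\label{lem:log-derivative}
Let $\Omega\subset\R^j$ be open and semialgebraic, and let $d$ be a positive semialgebraic function on $\Omega\times(R_0,\infty)$. For all $\omega$ outside a semialgebraic set of dimension less than $j$, the function $d$ is $C^1$ near $(\omega,R)$ for all large $R$, and
\[
  \norm{\nabla_\omega d(\omega,R)}=O(d(\omega,R))\qquad(R\to\infty).
\]
\end{lemma}

\begin{proof}
The points near which $d$ is not $C^1$ form a semialgebraic set of dimension at most $j$. Its fiber over $\omega$ is finite for all $\omega$ outside a set of dimension less than $j$. This proves the first assertion.

The set of remaining $\omega$ at which the estimate fails is semialgebraic. Suppose that it has nonempty interior. A semialgebraic function of $R$ is eventually zero or asymptotic to a nonzero multiple of a rational power. For each such $\omega$ there are therefore an index $i$, a sign, and an integer $\ell$ such that, for all $R\geq\ell$, the function $d$ is $C^1$ near $(\omega,R)$ and
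\[
  \pm\frac{\partial_{\omega_i}d(\omega,R)}{d(\omega,R)}\geq R^{1/\ell},
  \qquad R^{-\ell}\leq d(\omega,R)\leq R^\ell.
\]
These conditions define countably many semialgebraic sets, so one of them has nonempty interior. It contains a segment of some length $\delta>0$ in the $i$th coordinate direction. Integration along this segment gives $\delta R^{1/\ell}\leq2\ell\log R$ for all large $R$, which is impossible.
\end{proof}

\begin{theorem}\label{thm:hyperbolic}
Let $K\subset\R^n$ be a pointed hyperbolicity cone, and let $A$ and $b$ be arbitrary with $C(A,b)\neq\emptyset$. For each $1\leq k<n$ there is a semialgebraic set $Z_k\subset\Sigma_k$ of dimension less than $n-k$ with the following property. Every $c\in\Sigma_k\setminus Z_k$ with finite unattained value has a positive reciprocal defect on $C(A,b)$. In particular, Theorem~\ref{thm:laws} holds for $c$ with $M_*>0$ and $\kappa_*>0$.
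\end{theorem}

\begin{proof}
The objectives in $\Sigma_k$ with finite unattained value form a semialgebraic set, of dimension at most $n-k$ by Lemma~\ref{lem:graphs}. After removing a set of lower dimension, we can cover it by finitely many semialgebraic $C^1$ embeddings $\omega\mapsto c(\omega)$ of open sets $\Omega\subset\R^{n-k}$, on each of which $v(c(\omega))$ is $C^1$. For $R>\dist(0,C)$, put
\[
  d(\omega,R):=v_R(c(\omega))-v(c(\omega)).
\]
This function is semialgebraic, positive, and tends to zero as $R\to\infty$. Fix $\omega_0$ satisfying the conclusion of Lemma~\ref{lem:log-derivative}. Write $c=c(\omega_0)$, $v=v(c)$, $d(R)=d(\omega_0,R)$, $F=F(c)$, and $E=\spn F$. It suffices to prove the assertion for this $c$.

\emph{Step 1: an asymptotic flat.}
Let $x_R$ solve the truncated problem for $c$. The function
\[
  \omega\longmapsto\ip{c(\omega)}{x_R}-v(c(\omega))-d(\omega,R)
\]
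is nonnegative and vanishes at $\omega_0$. With $J:=Dc(\omega_0)^\trans$, differentiation gives
\[
  Jx_R-\nabla(v\circ c)(\omega_0)=\nabla_\omega d(\omega_0,R)=O(d(R)).
\]
The matrix $J$ has rank $n-k$. For $e\in F$, the function $\ip{c(\omega)}e$ is also nonnegative and vanishes at $\omega_0$, so $Je=0$. Hence $\ker J=E$. Choosing $x_0$ with $Jx_0=\nabla(v\circ c)(\omega_0)$, we obtain
\begin{equation}\label{eq:asymptote}
  x_R=x_0+e_R+\delta_R,\qquad e_R\in E,\qquad\norm{\delta_R}=O(d(R)).
\end{equation}
Since $x_R-e_R\to x_0$, and both $A$ and $c$ vanish on $E$, we have $Ax_0=b$ and $\ip c{x_0}=v$.

\emph{Step 2: reduction to one line.}
Let $K'$ be the smallest face of $K$ containing $C$, and choose $\bar x\in C\cap\ri K'$. The face $K'$ contains $F$. Its span contains $x_R-e_R$, and hence also $x_0$ and $\delta_R$. Choose $u\in\ri F$ so large that $u-e\in F$ for every $e\in E$ with $\norm e\leq2$. Define
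\[
  \theta(t):=\min\{\theta\in\R:x_0+tu+\theta\bar x\in K'\}.
\]
We have $\theta(t)>0$, since otherwise $x_0+tu$ would attain the infimum.

For large $R$ we have $\norm{e_R}\leq2R$, so
\[
  x_0+Ru+\delta_R=x_R+R(u-e_R/R)\in K'.
\]
Since $\bar x\in\ri K'$, there is a constant $M$ with $M\norm{\delta_R}\bar x-\delta_R\in K'$. Adding these two vectors gives $\theta(R)\leq M\norm{\delta_R}$. In the other direction, the point $(x_0+tu+\theta(t)\bar x)/(1+\theta(t))$ is feasible. Its gap is at most $\theta(t)g(\bar x)$, and its norm is at most $2t\norm u$ for large $t$. Therefore
\begin{equation}\label{eq:comparison}
  \theta(R)=O(d(R)),\qquad d(2t\norm u)=O(\theta(t)).
\end{equation}

\emph{Step 3: the order of contact.}
Apply (H1)--(H3) to $K'$ with $e=\bar x$. There are symmetric matrices $X$ and $U\succeq0$ such that
\[
  \theta(t)=-\lambda_{\min}(X+tU).
\]
With respect to $\ran U\oplus\ker U$, the quadratic form of $X+tU$ is
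\begin{equation}\label{eq:blocks}
  \ip{\eta_1}{(X_1+tU_1)\eta_1}+2\ip{\eta_1}{Y\eta_2}+\ip{\eta_2}{X_2\eta_2},
  \qquad U_1\succ0.
\end{equation}
By \eqref{eq:comparison}, $\theta(t)\to0$, and so $X_2\succeq0$. Minimizing the first two terms over $\eta_1$ then shows that $\theta(t)=O(1/t)$.

If $\ker X_2\subset\ker Y$, then $\norm{Y\eta_2}^2$ is bounded by a multiple of $\ip{\eta_2}{X_2\eta_2}$. The same minimization then makes \eqref{eq:blocks} nonnegative for large $t$, which contradicts $\theta(t)>0$. Hence some $\eta_2\in\ker X_2$ has $Y\eta_2\neq0$. With $\eta_1=-\eps Y\eta_2/t$, the form \eqref{eq:blocks} equals
\[
  \frac1t\Bigl(\eps^2\ip{Y\eta_2}{U_1Y\eta_2}-2\eps\norm{Y\eta_2}^2\Bigr)+O(t^{-2}).
\]
The coefficient of $1/t$ is negative for a small fixed $\eps>0$. Thus $t\theta(t)$ stays between two positive constants for large $t$. By \eqref{eq:comparison}, so does $Rd(R)$.

\emph{Step 4: existence of the defect.}
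The distance from any fixed point to $\epi G_r$ is a semialgebraic function of $r$, so it has a limit in $[0,\infty]$. The inner and outer limits of these epigraphs therefore coincide, and $G_r$ epi-converges to some function $\kappa$. The points $x_R/R$ lie in the unit ball, and $G_R(x_R/R)=Rd(R)$ is bounded. Hence $\kappa\not\equiv+\infty$. Theorem~\ref{thm:laws}(ii) now gives $\kappa_*=\lim Rd(R)>0$.
\end{proof}

\begin{remark}
The exceptional set can be nonempty. On the spectrahedron defined by $x_1,x_2\geq0$, $x_1x_2\geq1$, and $x_3\geq x_2^2$, the objective $x_1$ has a one-dimensional critical face and $v_R-v\sim R^{-1/2}$. The theorem also fails for projections of spectrahedra, since the power cone of Example~\ref{ex:power} is such a projection. There is no conflict here, because objectives that ignore the auxiliary variables of a lift need not be generic in their stratum.
\end{remark}

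\section{Quantitative escape under Gaussian perturbation}\label{sec:quantitative}

The preceding results are asymptotic, and their constants depend on the instance. We now prove a bound that is uniform over all cones and all data. It rests on a one-dimensional inequality, proved by the sign-change argument of Karlin and Novikoff \cite{KN1963}. Let $\varphi_j$ denote the standard Gaussian density on $\R^j$, let $\chi_j$ be the norm of a vector with this density, and write $t_\pm:=\max\{\pm t,0\}$.

\begin{lemma}\label{lem:gaussian}
For each $\eps>0$ there are $\alpha,\beta\geq0$ with $\alpha+\beta=1-e^{-\eps^2/2}$ such that every Gaussian variable $\Xi$ of variance one, with any mean, satisfies
\[
  \Ex\bigl[\Xi\,\mathbf 1_{\{0<\Xi\leq\eps\}}\bigr]\leq\alpha\,\Ex\,\Xi_++\beta\,\Ex\,\Xi_-.
\]
\end{lemma}

\begin{proof}
Define $\alpha$ and $\beta$ by
\[
  \alpha+\beta=\Prob(\chi_2\leq\eps)=1-e^{-\eps^2/2},
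  \qquad
  \alpha-\beta=\Prob(\chi_3\leq\eps)=2\int_0^\eps t^2\varphi_1(t)\,dt.
\]
Since the second probability is at most the first, $0\leq\beta\leq\alpha\leq1$. The function
\[
  \psi(t):=\alpha t_++\beta t_--t\,\mathbf 1_{\{0<t\leq\eps\}}
\]
is nonpositive on $[0,\eps]$ and nonnegative elsewhere. The two defining equations say that $\int\psi\varphi_1=0$ and $\int t\psi\varphi_1=0$.

Let $\lambda$ be the mean of $\Xi$, and let $\ell$ be the affine function that agrees with $e^{\lambda t}$ at $0$ and $\eps$. By convexity, $e^{\lambda t}-\ell(t)$ has the same sign pattern as $\psi$. Hence
\[
  \Ex\,\psi(\Xi)=e^{-\lambda^2/2}\int\psi(t)\bigl(e^{\lambda t}-\ell(t)\bigr)\varphi_1(t)\,dt\geq0.\qedhere
\]
\end{proof}

The proof of the next theorem reduces to a single constraint and rotates it against the objective, as in \cite{AB2015a}. It then uses a formula of Rice type \cite{AW2009}. The normalized size of the solution turns out to be the reciprocal of the normal speed at which a Gaussian curve leaves a convex cone. Because the curve enters and leaves at most once, no estimate of the surface area of the cone is needed.

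\begin{theorem}\label{thm:smoothed}
Let $K\subset\R^n$ be any pointed closed convex cone, and let $b\in\R^m\setminus\{0\}$. Let the entries of $A$ and $c$ be independent Gaussian variables with arbitrary means and common variance $\sigma^2>0$. Let $\mathcal S$ be the event that \eqref{prob:P} has an optimal solution. Almost surely on $\mathcal S$ the solution $x^*$ is unique, and we write $v=\ip c{x^*}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $R>0$,
\begin{equation}\label{eq:tail}
  \Prob\Bigl(\mathcal S\text{ and }\norm{x^*}\geq R\sqrt{\norm b^2+v^2}\Bigr)
  \leq1-\exp\Bigl(-\frac1{2\sigma^2R^2}\Bigr).
\end{equation}
Consequently,
\[
  \Ex\Bigl[\frac{\norm{x^*}}{\sqrt{\norm b^2+v^2}}\,\mathbf 1_{\mathcal S}\Bigr]\leq\frac{\sqrt{\pi/2}}\sigma.
\]
\item Suppose that all means are zero and $\Prob(\mathcal S)>0$. Conditionally on $\mathcal S$, the vector $(\norm b,v)/(\sigma\norm{x^*})$ has the law of $(|\gamma_1|,\gamma_2)$, where $\gamma_1,\gamma_2$ are independent standard Gaussians. In particular, $v/\norm b$ is conditionally standard Cauchy.
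\item For every $R$ and $\sigma$, the right-hand side of \eqref{eq:tail} is the supremum of the left-hand side over all cones and means, already for $n=2$ and $m=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Dividing $A$ and $c$ by $\sigma$ multiplies optimal solutions by $\sigma$ and preserves $v$. We may therefore take $\sigma=1$.

\emph{Step 1: reduction to one constraint.}
An orthogonal transformation of $\R^m$ makes $b=\norm be_1$ and preserves the form of the distribution. Let $a$ be the first row of $A$, and condition on the other rows. Let $K'$ be the intersection of $K$ with their kernel. The problem becomes
\[
  \inf\{\ip cx:\ip ax=\norm b,\ x\in K'\}.
\]
If $K'=\{0\}$, it is infeasible. Otherwise $D:=(K')^*$ is a closed convex cone with nonempty interior, different from $\R^n$. Its inner unit normals at $s\in\partial D$ are the unit vectors of $K'\cap s^\perp$. At $\cH^{n-1}$-almost every $s\in\partial D$ there is only one, which we denote by $\mathbf n(s)$.

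\emph{Step 2: crossings.}
For $\theta\in I:=(-\pi/2,\pi/2)$, put
\[
  s_\theta:=c\cos\theta-a\sin\theta,
  \qquad
  w_\theta:=c\sin\theta+a\cos\theta=-\frac{d}{d\theta}s_\theta.
\]
For fixed $\theta$ these are independent Gaussian vectors with identity covariance. Denote their means by $\bar s_\theta$ and $\bar w_\theta$. Call $\theta$ a \emph{crossing} if $s_\theta\in\partial D$, and define its \emph{speed} by $\tau_\theta:=\ip{w_\theta}{\mathbf n(s_\theta)}$.

Consider the map from $I\times\partial D\times\R^n$ to $\R^{2n}$ given by
\[
  (\theta,s,w)\longmapsto(c,a)=(s\cos\theta+w\sin\theta,\ w\cos\theta-s\sin\theta).
\]
The preimages of $(c,a)$ correspond to its crossings. For fixed $\theta$ the map is a rotation, and its $\theta$-derivative is the image of $(w,-s)$ under that rotation. The component of $(w,-s)$ normal to $\partial D\times\R^n$ has length $|\ip w{\mathbf n(s)}|$, which is therefore the Jacobian.

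By the area formula, almost surely every crossing has a unique normal and a nonzero speed. Moreover, for Borel $f\geq0$,
\begin{equation}\label{eq:rice}
  \Ex\sum_{\text{crossings }\theta}f(\theta,\tau_\theta)
  =\int_I\int_{\partial D}
  \Ex\bigl[|\Xi_{\theta,s}|\,f(\theta,\Xi_{\theta,s})\bigr]\,
  \varphi_n(s-\bar s_\theta)\,d\cH^{n-1}(s)\,d\theta,
\end{equation}
where $\Xi_{\theta,s}$ is Gaussian with mean $\ip{\bar w_\theta}{\mathbf n(s)}$ and variance one.

The set $\{\theta\in I:s_\theta\in D\}=\{\theta\in I:c-a\tan\theta\in D\}$ is an interval. If a crossing $\theta$ has positive speed, then $\ip{s_{\theta'}}{\mathbf n(s_\theta)}<0$ for $\theta'$ slightly larger than $\theta$. Hence $\theta$ is the right endpoint of the interval. Similarly, a crossing of negative speed is its left endpoint. There is thus at most one crossing of each sign.

\emph{Step 3: optimal solutions are crossings of positive speed.}
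Let $x$ be optimal, and define $\theta\in I$ by $\tan\theta=v/\norm b$. Then $\ip{s_\theta}x=0$, and optimality gives $\ip{s_\theta}{x'}\geq0$ for every $x'\in K'$ with $\ip a{x'}>0$. Replacing an arbitrary $x'\in K'$ by $x'+tx$ with large $t$ shows that $s_\theta\in D$. Hence $\theta$ is a crossing with normal $x/\norm x$, and
\begin{equation}\label{eq:polar}
  \tau_\theta=\frac{\sqrt{\norm b^2+v^2}}{\norm x},
  \qquad
  \frac{(\norm b,v)}{\norm x}=\tau_\theta(\cos\theta,\sin\theta).
\end{equation}
Uniqueness of the normal gives almost sure uniqueness of $x$. Conversely, at a crossing of positive speed we have $\ip a{\mathbf n(s_\theta)}=\tau_\theta\cos\theta>0$. A positive multiple of $\mathbf n(s_\theta)$ is then feasible, and it is optimal by complementarity with $s_\theta$.

\emph{Step 4: the tail bound and the exact law.}
Put $\eps=1/R$. By Step 3, the conditional probability of the event in \eqref{eq:tail} is the expected number of crossings with $0<\tau_\theta\leq\eps$. Apply Lemma~\ref{lem:gaussian} inside the integral in \eqref{eq:rice}, and then use \eqref{eq:rice} again for each resulting term. The probability is at most
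\[
  \alpha\,\Ex\#\{\text{crossings with }\tau_\theta>0\}
  +\beta\,\Ex\#\{\text{crossings with }\tau_\theta<0\}
  \leq\alpha+\beta.
\]
Averaging over the other rows proves \eqref{eq:tail}. Integrating it over $R$ gives the bound on the expectation, since $\Ex[1/\chi_2]=\sqrt{\pi/2}$.

If all means vanish, \eqref{eq:rice} shows that on $\mathcal S$ the pair $(\theta,\tau_\theta)$ has a density proportional to $\tau e^{-\tau^2/2}$ on $I\times(0,\infty)$. Only the proportionality factor depends on the other rows. This is the standard Gaussian law on a half-plane in polar coordinates, so \eqref{eq:polar} proves (ii).

\emph{Step 5: sharpness.}
Let $K\subset\R^2$ be generated by $(\delta,1)$ and $(\delta,-1)$. Take $b=1$ and $c=(\delta^{-1/2},0)+\gamma$, where $a$ and $\gamma$ are independent standard Gaussian vectors. Fix a realization with $a_2\neq0$, put $u_\pm:=(\delta,\pm\operatorname{sign}a_2)$, and let $\delta\downarrow0$. Then $\ip a{u_+}\to|a_2|$ and $|\ip c{u_+}|\to|\gamma_2|$, so $y:=\ip c{u_+}/\ip a{u_+}$ stays bounded. For small $\delta$,
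\[
  \ip{c-ya}{u_+}=0,\qquad\ip{c-ya}{u_-}=2\delta(c_1-ya_1)>0.
\]
Thus $x^*=u_+/\ip a{u_+}$ is optimal, and $\sqrt{1+v^2}/\norm{x^*}\to\sqrt{a_2^2+\gamma_2^2}$. The limit has the law of $\chi_2$, which proves (iii).
\end{proof}

\begin{remark}
The proof uses randomness only in $c$ and in the single combination $A^\trans b$ of the rows. The other $m-1$ constraints, after the rotation in Step 1, may be fixed and arbitrarily degenerate.
\end{remark}

\section{Robust optimization with general uncertainty sets}\label{sec:robust}

The hyperboloid \eqref{eq:hyperboloid} is the robust counterpart of an affine inequality with ellipsoidal uncertainty \cite{N2026}. Theorem~\ref{thm:every-cone} shows that its boundary behavior persists for other uncertainty sets in general position.

Let $\mathcal W\subset\R\times\R^n$, with $n\geq1$, be compact and convex with nonempty interior. For an orthogonal matrix $O$ and a slope $p\in\R^n$, consider
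\begin{equation}\label{prob:robust}
  \inf\bigl\{t-\ip pz:\ \xi_0+\ip\xi z\leq t\ \text{ for all }(\xi_0,\xi)\in O\mathcal W\bigr\}.
\end{equation}
Let $\mathcal B_O$ be the projection of $O\mathcal W$ onto the $\xi$ coordinates. The recession cone of the feasible set is the epigraph of the support function of $\mathcal B_O$. Thus the objective lies on the attainment boundary exactly when $p\in\partial\mathcal B_O$, and its critical face is then isomorphic to the normal cone of $\mathcal B_O$ at $p$.

\begin{corollary}\label{cor:robust}
For almost every $O$ and $\cH^{n-1}$-almost every $p\in\partial\mathcal B_O$, problem \eqref{prob:robust} has a reciprocal defect. If $\mathcal W$ is definable and has $C^1$ boundary, then this defect is positive. In that case the infimum is unattained, and under an inward tilt of size $\mu$ the robust minimizers escape at the exact rate $\mu^{-1/2}$.
\end{corollary}

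\begin{proof}
Let $K\subset\R\times\R^{n+1}$ be the epigraph of the support function of $\mathcal W$. It is pointed because $\mathcal W$ has interior. Put $a:=O^\trans(1,0)$. The isometry $(t,z)\mapsto(t,O^\trans(1,z))$ maps the feasible set onto $\{(t,x)\in K:\ip ax=1\}$.

Apply Theorem~\ref{thm:every-cone} with $m=k=1$ and $V_1=\{0\}\times\R^{n+1}$. Its conclusion is invariant under positive scaling of $a$, so it holds for almost every unit vector $a$, and hence for almost every $O$. At almost every $p\in\partial\mathcal B_O$ the normal cone is a ray. The critical face is then a ray generated by a vector with $z\neq0$, which is visible.

The objectives $\alpha(1,-O^\trans(0,p))+\beta(0,a)$, with $\alpha>0$ and $\beta\in\R$, all define problems equivalent to \eqref{prob:robust}. The variables $(p,\alpha,\beta)$ are smooth coordinates on an open half-space of $\R^{n+2}$. The exceptional objectives form an $\cH^{n+1}$-null set, so the exceptional slopes form an $\cH^{n-1}$-null set by the coarea inequality \cite[2.10.25]{F1969}.

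Finally, if the infimum is attained at some $z$, then a point $(\xi_0,p)\in O\mathcal W$ has the outer normal $(1,z)$. Since $p\in\partial\mathcal B_O$, the same point has a nonzero normal with first coordinate zero. This is impossible when the boundary is $C^1$. Theorem~\ref{thm:every-cone}(iii) and Theorem~\ref{thm:laws} complete the proof.
\end{proof}

\end{document}
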